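# Gradient-Free Distributed Online Optimization with Nearly Horizon-Free Dynamic Regret: An Efficient Algorithm and a Quadratic Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ agents tracks the minimizer of a sum of time-varying convex Lipschitz functions over a convex body in $\mathbb R^p$. Each agent sees two exact values of its own function per time-step. Published worst-case dynamic regret bounds grow at least like $\sqrt T$, even when the minimizer path length $\omega_T$ is zero. We show that memory decides whether this growth is necessary. For functions fixed in advance and a known strongly connected digraph of diameter $d$, we give an algorithm with expected regret $O(Ndp^2(1+\omega_T)\log^{10}(2pT))$. It does not know $\omega_T$. An update takes one projection and $\mathrm{poly}(p,\log T)$ operations, and no agent stores more than $\tilde O(p^2)$ bits. Conversely, on the unit ball, for large $p$ and $T$ polynomial in $p$, a network storing $p^{2-\eta}$ bits in total has worst-case regret $\Omega(\min\{NT,\sqrt{NpT(1+\omega_T)}\})$. Here $\eta>0$ is fixed, and $\omega_T$ refers to the shortest selection of minimizers.

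## I. Introduction

In distributed online optimization, agents cooperate to follow the minimizer of an objective that changes with time. Each agent holds one summand of the objective, and often it can only measure values of that summand. Performance is judged by the dynamic regret, and the difficulty of an instance by the path length $\omega_T$ of the minimizers.

If every objective were revealed in full and had a unique minimizer, playing the previous minimizer would give regret $O(1+\omega_T)$. Gradient-free methods pay an additional power of the horizon $T$. This paper asks whether an efficient algorithm can avoid that cost, and what it must store to do so.

*Related Works:* Pang and Hu [1] combined a two-point oracle with surplus-based consensus on digraphs and reported a bound of order $\omega_T^{1/3}T^{2/3}$. With gradients, distributed mirror descent attains $O(\sqrt{T(1+\omega_T)})$ [2]. For one agent, Yang et al. [3] obtained this rate from two function values and compared it with a lower bound for noisy gradients. Their bounds that are linear in $\omega_T$ need full information or smoothness. The two-point rate was extended to arbitrary comparators in [4] and sharpened to $O(\sqrt{pT(1+\omega_T)})$ in [5]. In [6], $T$ is replaced by the gradient variation, which can be of order $T$ even if the minimizer never moves.

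Regret that is logarithmic in $T$, or independent of it, is known for the cutting-plane game [7]–[9]. There the target is fixed and the learner receives a whole separating vector. Convex function chasing [10] allows a moving target, but uses full information about the past functions.

Memory lower bounds for convex optimization originate with [11]. The closest to ours is Blanchard's bound for feasibility problems [12], which for randomized algorithms is informative below $p^{5/4}$ bits.

*Contributions:* We assume exact function values and functions fixed in advance. There are two main results.

1) We give a two-point algorithm whose regret is linear in $1+\omega_T$ and polylogarithmic in $T$ (Theorem 2). It needs no smoothness or strong convexity, runs in polynomial time, and stores $\tilde O(p^2)$ bits. Unlike the consensus scheme of [1], it uses spanning trees of a known digraph. It improves on the square-root rate once $T/(1+\omega_T)$ exceeds a fixed polynomial in $p$, $d$ and $\log T$.

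2) We show that the exponent 2 in the memory cannot be lowered (Theorem 3). With $p^{2-\eta}$ bits, large $p$ and a horizon polynomial in $p$, the square-root rate is unavoidable, together with its dimension and network factors. The hard functions have non-unique minimizers.

Several tools are borrowed. The algorithm uses the energy inequality of the LMS filter [13], dyadic covers [14], sums of parameter-free learners on dyadic intervals [15], the constraint reduction of [16], the rank-one covariance update of [17], and a randomly perturbed base point [18]. The new step is to move all learners by common contractions, which are learned from one scalar per step and nearly fix the unknown minimizer. The lower bound uses layers of hidden subspaces with periodically redrawn probes, as in [12], and analyzes them by a resampling argument.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_A=(v^\top Av)^{1/2}$. The unit ball is $\mathbb B$, and $\Pi_\Omega$ is the projection onto $\Omega$. A Gaussian vector or matrix has independent standard normal entries. The symbol $\tilde O$ hides logarithmic factors.

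## II. Problem Formulation and Preliminaries

### A. Problem Definition

At time-step $t=1,\dots,T$, agent $i$ holds a function $f_i^t$, and the global objective is $f^t=\sum_{i=1}^Nf_i^t$. For decisions $x_t^i\in\Omega$, define
$$
\mathbf R_i(T)=\sum_{t=1}^T\big(f^t(x_t^i)-f^t(x_t^\star)\big),\qquad 
\omega_T=\sum_{t=1}^{T-1}\|x_{t+1}^\star-x_t^\star\|,
$$
where $x_t^\star\in\arg\min_\Omega f^t$. If minimizers are not unique, we select them so that $\omega_T$ is smallest.

**Assumption 1.** The functions $f_i^t$ are convex, $\hat D$-Lipschitz, and fixed before the algorithm starts. The set $\Omega$ is closed and convex, with $\rho_0\mathbb B\subseteq\Omega\subseteq\rho\mathbb B$ and $\rho_0>0$.

**Assumption 2.** The communication digraph is strongly connected and has diameter $d$, with $d=1$ if $N=1$. The agents know the digraph, $\Omega$, $\hat D$ and $T$.

In each time-step, an agent commits to its decision, evaluates its current function exactly at two points, and sends messages to its out-neighbors. An algorithm *uses $M$ bits* if the agents together carry at most $M$ bits from one time-step to the next. As in [11], [12], computation within a time-step does not count toward memory. The lower bound also grants the agents a free clock and a shared random string.

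### B. Preliminaries

Let $\ell=\lceil C_0\ln(2pT)\rceil$, where $C_0$ is a sufficiently large absolute constant. A quantity is *negligible* if its absolute value is at most $(2pT\ell)^Ce^{-\ell/C}$, for an absolute constant $C$ independent of $C_0$. We write $\varepsilon$ for any such quantity. Multiplication by a fixed polynomial in $p,T,\ell$ preserves negligibility. For large $C_0$, every $\varepsilon$ below is at most 1.

We will reduce the problem to the following *probe game*, which lasts at most $T$ steps. In step $t$:

- The learner announces $x_t\in\mathbb R^p$.
- The environment chooses hidden vectors $g_t,u_t\in\mathbb B$ with
$$r_t:=\langle g_t,x_t-u_t\rangle\ge-2^{-\ell}.$$
- Using fresh randomness, the learner chooses a probe $\zeta_t\in\mathbb R^p$. It receives a number $\tilde s_t$ with $\mathbf E|\tilde s_t-\langle g_t,\zeta_t\rangle|\le2^{-\ell}$.

The environment satisfies $\sum_t\|u_{t+1}-u_t\|\le P$, where the last target is repeated once. We write $\mathcal R=\mathbf E\sum_t|r_t|$, and $\mathcal F_t$ for the history up to and including the choice of $g_t,u_t$.

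**Lemma 1.** Let $\xi$ be a Gaussian vector and $h\ne0$. Put $s=\langle h,\xi\rangle$, $\sigma=\|h\|$ and $\pi=\Pr(|s|\ge1)$.

1) $\mathbf E[\operatorname{sgn}(s)\mathbf 1\{|s|\ge1\}\xi]=\alpha h$, where $0\le\alpha\le1$. If $1\le\sigma\le2$, then $\alpha\ge1/3$.

2) Let $U$ be independent and uniform on $[0,\ell]$, and suppose $\sigma\le e^\ell/2$. Then
$$
\mathbf E\big[\mathbf 1\{|s|\ge e^U\}(\xi\xi^\top-I)\big]=\kappa\frac{hh^\top}{\sigma^2},\qquad \frac{\pi}{2\ell}\le\kappa\le\frac{\sigma}{\ell}.
$$

*Proof:* Only the component $Z=s/\sigma$ of $\xi$ contributes to either expectation. The first gives $\alpha=2\varphi(1/\sigma)/\sigma$, with $\varphi$ the standard normal density, which proves 1).

For 2), let $\psi(s)=\Pr(e^U\le|s|)$. Gaussian integration by parts gives
$$
\kappa=\mathbf E[\psi(s)(Z^2-1)]=\mathbf E[s\psi'(s)]=\ell^{-1}\Pr(1\le|s|\le e^\ell).
$$
Markov's inequality gives $\pi\le\sigma$, and hence the upper bound. The function $e^{x^2/2}\Pr(Z\ge x)$ decreases on $[0,\infty)$, so $\Pr(|s|>e^\ell)\le\pi e^{-(e^{2\ell}-1)/(2\sigma^2)}\le\pi/2$. This gives the lower bound. $\Box$

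## III. Online Gradient-Free Tracking with Learned Contractions

To see the idea, suppose that $g_t$ were observed. A matrix that starts at $I$ and follows $B\leftarrow(I-\beta g_tg_t^\top)B$, with $0<\beta\le1$, satisfies $\sum_t\|B^\top g_t\|^2\le p/\beta$. A learner acting through $B$ therefore faces bounded total variance, whatever the horizon.

Since $g_t$ is hidden, we build the contractions from matrices called *accumulators*. Each accumulator is probed in its own metric, so its estimation error is relative to its size in every direction. This keeps the contractions valid even when the target is far away in an unexplored direction.

### A. The Learner for the Probe Game

Set
$$
\lambda=\frac1{p^2\ell^4},\quad \beta=\frac1{\ell^6},\quad \gamma=\frac1{16p^2\ell^7},\quad X=2\ell^2,\quad \theta_j=3p\ell^24^{-j}.
$$
The learner stores the following objects.

- A base point $z$, initially $0$.
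- *Trackers* $(B_k,y_k)\in\mathbb R^{p\times p}\times\mathbb R^p$ for $k=0,\dots,\ell-1$, initially $(I,0)$.
- Symmetric *accumulators* $\mathbf A_j$ of order $p+1$ for $j=1,\dots,\ell$, initially $4^{-\ell}I$.

To *reset* an object is to restore its initial value. Let $A_j$ be the leading $p\times p$ block of $\mathbf A_j$, and put $A_j=0$ for $j>\ell$. Define
$$
R_k=2^{-\ell}\exp\Big(\sqrt{1+\|y_k\|^2}+\|B_k\|_F^2/p\Big),\quad 
\Psi=\sum_kR_k,\quad \Sigma=\sum_kR_kB_kB_k^\top,
$$
$$
H_0=I,\qquad H_j=A_j+\tfrac14H_{j-1}\quad(1\le j\le2\ell).
$$
In step $t$, the learner announces
$$
x_t=z+\sum_kR_k\frac{B_ky_k}{\sqrt{1+\|y_k\|^2}}\tag{1}
$$
and performs four operations.

**(a) Probe.** Choose one of the following $3\ell$ actions uniformly, and draw a Gaussian vector $\xi$ of the appropriate dimension. If $\|\xi\|^2>p\ell$, use the probe $0$ and go to (b).

- *Gradient action $j\in\{1,\dots,2\ell\}$.* Use $\zeta_t=H_j^{-1/2}\xi$, and set
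$$
\hat g_t=\operatorname{sgn}(\tilde s_t)\mathbf 1\{|\tilde s_t|\ge1\}H_j^{1/2}\xi,\qquad y_k\leftarrow y_k-\gamma B_k^\top\hat g_t\ \text{ for all }k.
$$
- *Accumulator action $j\in\{1,\dots,\ell\}$.* Write $\mathbf A_j^{-1/2}\xi=(v,v_0)\in\mathbb R^p\times\mathbb R$, and use $\zeta_t=v-v_0x_t/X$. Draw $U$ uniformly from $[0,\ell]$. If $|\tilde s_t|\ge e^U$, set
$$
\mathbf A_j\leftarrow\mathbf A_j^{1/2}\big(I+\lambda(\xi\xi^\top-I)\big)\mathbf A_j^{1/2},\tag{2}
$$
and then clip its eigenvalues to $[4^{-\ell},\ell]$.

We put $\hat g_t=0$ whenever no gradient action is carried out.

**(b) Flush.** While some $j\le\ell$ has $\operatorname{tr}(\Sigma A_j)>\theta_j$, with $\Sigma$ at its current value, set
$$
z\leftarrow z-\beta\,[\mathbf A_j(z,X)]_{1:p},\qquad B_k\leftarrow(I-\beta A_j)B_k\ \text{ for all }k,\tag{3}
$$
and reset $\mathbf A_j$. Here $(z,X)$ is a column vector, and $[\cdot]_{1:p}$ takes the first $p$ coordinates.

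**(c) Reset.** If $\Psi>\ell^2$ or $\|z\|>3$, reset $z$ and all trackers. We call this a *restart*. Otherwise, reset each tracker $k$ for which $2^k$ divides $t+1$.

**(d) Round.** Replace each stored object by one with $O(\ell)$-bit entries within distance $8^{-\ell}$, preserving $\|z\|\le3$, $\|B_k\|\le1$ and $4^{-\ell}I\preceq\mathbf A_j\preceq\ell I$.

### B. Implementation on the Network

Rescale so that $\rho=\hat D=1$. Fix a root, an in-tree and an out-tree, each of depth at most $d$. Divide time into blocks of $2d$ time-steps. The agents play $0$ in the first two blocks. After that, the root runs one copy of the learner for the odd blocks and another for the even blocks, with one step per block.

Suppose that the relevant copy announces $x$ and chooses the probe $\zeta$. Put
$$
\bar x=\Pi_\Omega[x],\qquad \mu=2^{-\ell},\qquad \mu'=16^{-\ell}\mu\rho_0/2.
$$
Let $\nu$ and $e$ be the unit vectors along $x-\bar x$ and $\zeta$, taken to be zero if the corresponding vector is zero. The root draws $\upsilon$ uniformly from $(\rho_0/2)\mathbb B$, and a time $t'$ uniformly from the block. It broadcasts $t'$, $e$ and
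$$
\hat x=(1-\mu)\bar x+\mu\upsilon .
$$
All agents play $\hat x$ throughout the block. At time $t'$, they evaluate their functions at $\hat x$ and $\hat x+\mu'e$. Both points lie in $\Omega$. Summing along the in-tree gives
$$
Q=\frac{f^{t'}(\hat x+\mu'e)-f^{t'}(\hat x)}{N\mu'},\qquad 
\tilde s=\tfrac12\big(\|\zeta\|Q+\langle\nu,\zeta\rangle\big),\tag{4}
$$
and $\tilde s$ is returned to the learner. This summation and the same copy's next broadcast both fit into the following block.

## IV. Performance Analysis via Dynamic Regret

We first analyze the probe game. A subscript $t$ on a stored quantity refers to the start of step $t$.

**Lemma 2.** At all times, $\Psi\le3\ell^2$ and $\|y_k\|\le\ell-1$. Moreover, $\gamma\|\hat g_t\|\le1$, and each accumulator is flushed at most once per step. At the start of each step,
$$
\Psi_t\le\ell^2+\varepsilon,\qquad\|x_t\|\le X,\qquad\operatorname{tr}(\Sigma_tA_{j,t})\le\theta_j+\varepsilon .
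$$

*Proof:* We argue by induction on the step. Since $H_j\preceq2\ell I$, we have $\gamma\|\hat g_t\|\le\gamma\ell\sqrt{2p}\le1$. Thus (a) multiplies each $R_k$ by at most $\exp(1)$. Since $0\preceq I-\beta A_j\preceq I$, a flush increases no $R_k$.

Hence $\Psi\le3\ell^2$, and $\|y_k\|\le\ln(3\ell^22^\ell)\le\ell-1$. Also $\operatorname{tr}\Sigma\le p\Psi\le\theta_0$, so an accumulator that has just been reset cannot trigger a flush.

A reset tracker has negligible weight. Therefore (c) and (d) leave $\Psi\le\ell^2+\varepsilon$, and they increase $\operatorname{tr}(\Sigma A_j)$ only negligibly. Finally, $\|x_t\|\le3+\Psi_t\le X$. $\Box$

The *ideal* version of (a) omits the test on $\|\xi\|$ and uses $s_t=\langle g_t,\zeta_t\rangle$ in place of $\tilde s_t$. The two versions agree except with negligible probability. Indeed, $|\tilde s_t-s_t|\le2^{-\ell/2}$ except with probability $2^{-\ell/2}$. Also, given $\mathcal F_t$ and the action, the ideal $s_t$ is a centered normal variable, whose density on $\{|s|\ge1/2\}$ is bounded by an absolute constant.

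The one-step quantities in the next two lemmas are bounded by polynomials in $p,\ell,\|\xi\|$. We may therefore compute their expectations for the ideal version, at a negligible cost.

Define
$$
\mathbf g_t=(g_t,-\langle g_t,x_t\rangle/X),\qquad\mathbf u_t=(u_t,X).
$$
Then $\|\mathbf g_t\|^2\le2$ and $\langle\mathbf g_t,\mathbf u_t\rangle=-r_t$. Under accumulator action $j$, we have $s_t=\langle\mathbf A_j^{-1/2}\mathbf g_t,\xi\rangle$. Let $\pi_{j,t}$ be the probability, given $\mathcal F_t$, that this number has absolute value at least 1.

**Lemma 3.** Let $F_j$ be the number of flushes of $\mathbf A_j$. Let $V_j$ be the sum, over these flushes, of $\|\mathbf u_t\|_{\mathbf A_j}$ just before the flush. Then

1) $\displaystyle\frac1{3\ell}\sum_t\mathbf E\pi_{j,t}\le32p^3\ell^6(1+\mathbf EF_j)+\varepsilon$,

2) $\displaystyle\mathbf EV_j\le\sqrt\ell\,P+\frac{\lambda}{6\ell^2}\mathcal R+\varepsilon$.

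*Proof:* Condition on $\mathcal F_t$ and on accumulator action $j$, and drop the indices. We may assume $\mathbf g\neq0$. Put $\sigma=\|\mathbf g\|_{\mathbf A^{-1}}\le\sqrt2\,2^\ell\le e^\ell/2$. Let $\mathbf A^+$ be the matrix after the action and before clipping. Lemma 1 gives
$$
\mathbf E\mathbf A^+=\mathbf A+\lambda\kappa\,\mathbf g\mathbf g^\top/\sigma^2.\tag{5}
$$

For 1), consider $\Gamma(\mathbf A)=\ln\det\mathbf A-\operatorname{tr}\mathbf A/\ell$. The function $\ln a-a/\ell$ increases up to $a=\ell$ and then decreases, so clipping does not decrease $\Gamma$.

We use $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$. We also use that $\|\xi\xi^\top-I\|_F^2\le2p^2\ell^2$ when $\|\xi\|^2\le p\ell$, and that (2) is applied with probability at most $\pi$. These facts yield
$$
\mathbf E\Gamma(\mathbf A^+)-\Gamma(\mathbf A)\ge\lambda\kappa\Big(1-\frac{\|\mathbf g\|^2}{\ell\sigma^2}\Big)-2\lambda^2p^2\ell^2\pi-\varepsilon.
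$$
The bracket is nonnegative because $\mathbf A\preceq\ell I$. If $\sigma^2\ge4/\ell$, it is at least $1/2$. Otherwise $\pi\le2e^{-\ell/8}$ is negligible. In both cases, the right-hand side is at least $\lambda\pi/(8\ell)-\varepsilon$.

On matrices with spectrum in $[4^{-\ell},\ell]$, the values of $\Gamma$ lie in an interval of length $4p\ell$. A flush therefore loses at most $4p\ell$, and rounding loses a negligible amount. The action has probability $1/(3\ell)$, so telescoping gives
$$
\frac{\lambda}{8\ell}\cdot\frac1{3\ell}\sum_t\mathbf E\pi_{j,t}\le4p\ell(1+\mathbf EF_j)+\varepsilon,
$$
which is 1).

For 2), the Cauchy–Schwarz inequality gives $|r|\le\sigma\|\mathbf u\|_{\mathbf A}$. By (5) and concavity of the square root,
$$
\mathbf E\|\mathbf u\|_{\mathbf A^+}-\|\mathbf u\|_{\mathbf A}\le\frac{\lambda\kappa r^2}{2\sigma^2\|\mathbf u\|_{\mathbf A}}\le\frac{\lambda\kappa|r|}{2\sigma}\le\frac{\lambda|r|}{2\ell}.
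$$
The clipped matrix is at most $\mathbf A^++4^{-\ell}I$, so clipping and rounding increase this norm negligibly. Moving the target increases it by at most $\sqrt\ell\,\|u_{t+1}-u_t\|$. The norm is negligible initially and after each flush. Telescoping, again with the probability $1/(3\ell)$, proves 2). $\Box$

The next lemma shows that $\hat g_t$ detects the regret, and that its variance is controlled by the flushes.

**Lemma 4.** We have

1) $\displaystyle\mathbf E\sum_t\langle\hat g_t,x_t-u_t\rangle\ge\frac{\mathcal R}{9\ell}-\varepsilon$,

2) $\displaystyle\mathbf E\sum_t\hat g_t^\top\Sigma_t\hat g_t\le64p^3\ell^8\sum_{j=1}^\ell\theta_j(1+\mathbf EF_j)+\varepsilon$.

*Proof:* Put $\sigma_j=\|g_t\|_{H_j^{-1}}$. By Lemma 1, the ideal estimate has conditional mean $\alpha_tg_t$ for some $\alpha_t\in[0,1]$.

We have $\sigma_0\le1$, and $\sigma_j\le2\sigma_{j-1}$ because $H_j\succeq H_{j-1}/4$. If some $j\ge1$ has $\sigma_j\ge1$, the first such index has $\sigma_j\le2$, so $\alpha_t\ge1/(9\ell)$. Otherwise $\|g_t\|^2\le\|H_{2\ell}\|\le2\ell4^{-\ell}$, and $r_t$ is negligible. Since $r_t\ge-2^{-\ell}$, both cases give $\alpha_tr_t\ge|r_t|/(9\ell)-\varepsilon$. This proves 1).

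For 2), Lemma 2 and the recursion for $H_j$ give
$$
\operatorname{tr}(\Sigma_tH_j)\le(j+1)\theta_j+\varepsilon\qquad(j\le\ell).
$$
For $j>\ell$ we have $H_j\preceq H_\ell$, so these actions contribute a negligible amount.

For $j\le\ell$,
$$
\|g_t\|_{H_j^{-1}}\le\|g_t\|_{A_j^{-1}}\le\|\mathbf g_t\|_{\mathbf A_j^{-1}}.
$$
The second inequality follows by restricting the supremum that defines the dual norm to vectors whose last coordinate is zero. Thus gradient action $j$ gives $\hat g_t\ne0$ with probability at most $\pi_{j,t}$.

In an eigenbasis of $H_j^{1/2}\Sigma_tH_j^{1/2}$, all squared coordinates of $\xi$ are at most $\ell$, except with negligible probability. Given this action, the conditional mean of $\hat g_t^\top\Sigma_t\hat g_t$ is therefore at most $2\ell^2\theta_j\pi_{j,t}+\varepsilon$. Average over the actions and apply Lemma 3-1). $\Box$

We now account for the motion of the target.

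**Lemma 5.** Let $n_1$ be the number of restarts at which $\Psi>\ell^2$, and let $\Delta=P+\beta\sqrt\ell\sum_jV_j$. On every sample path,
$$
\gamma\sum_t\langle\hat g_t,z_t-u_t\rangle\le\ell^2(1+n_1+2\Delta)+\varepsilon.
$$

*Proof:* By (3), a flush replaces $u_t-z$ with
$$
(I-\beta A_j)(u_t-z)+\beta[\mathbf A_j\mathbf u_t]_{1:p}.
$$
The last term has norm at most $\beta\sqrt\ell\,\|\mathbf u_t\|_{\mathbf A_j}$.

Let $L_t$ be the ordered product of the matrices $I-\beta A_j$ applied in step $t$, so that $\|L_t\|\le1$. Disregarding a possible restart at the end of that step,
$$
u_{t+1}-z_{t+1}=L_t(u_t-z_t)+\delta_t,\qquad\sum_t\|\delta_t\|\le\Delta+\varepsilon.\tag{6}
$$

The restarts divide the steps into phases. Consider a phase $[a,b]$, and write $L_{s,t}=L_{t-1}\cdots L_s$, with $L_{s,s}=I$. We claim that
$$
\gamma\Big\|\sum_{t=s}^bL_{s,t}^\top\hat g_t\Big\|\le\ell^2\qquad(a\le s\le b).\tag{7}
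$$
Split $[s,b]$ into consecutive pieces as follows. A piece starting at $s'$ has length $2^k$, where $2^k$ is the largest power of two dividing $s'$. The last piece is truncated at $b$. The exponents $k$ strictly increase, so there are at most $\ell$ pieces.

Tracker $k$ has its initial value at the start of its piece and is not reset inside it. There $B_k=L_{s',t}$, up to negligible rounding errors. The piece therefore contributes $-L_{s,s'}^\top y_k$ to $\gamma\sum_tL_{s,t}^\top\hat g_t$, up to a negligible error, where $y_k$ is taken after the last probe of the piece. Since $\|y_k\|\le\ell-1$, (7) follows.

Unroll (6) within the phase and exchange the order of summation. Since $\|u_a-z_a\|\le1$, (7) gives
$$
\gamma\sum_{t=a}^b\langle\hat g_t,z_t-u_t\rangle\le\ell^2\Big(1+\sum_{t=a}^b\|\delta_t\|\Big).
$$
If the phase ends with $\|z\|>3$, the distance from $z$ to the target has grown from at most 1 to at least 2. By (6), this forces $\sum_{t=a}^b\|\delta_t\|\ge1$. Hence there are at most $1+n_1+\Delta+\varepsilon$ phases. Summing over them proves the lemma. $\Box$

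**Theorem 1.** In the probe game, the learner of Section III-A satisfies $\mathcal R\le Cp^2\ell^{10}(1+P)$ for an absolute constant $C$.

*Proof:* **Step 1.** Evolution of $\Psi$.

The function $\phi(y)=\exp\sqrt{1+\|y\|^2}$ satisfies $\nabla^2\phi\preceq\phi I$, and $\ln\phi$ is 1-Lipschitz. By (1) and $\gamma\|\hat g_t\|\le1$, operation (a) increases $\Psi$ by at most
$$
-\gamma\langle\hat g_t,x_t-z_t\rangle+2\gamma^2\hat g_t^\top\Sigma_t\hat g_t.
$$

Since $(I-\beta A_j)^2\preceq I-\beta A_j$, a flush lowers $\ln R_k$ by at least $\beta\operatorname{tr}(B_k^\top A_jB_k)/p$. This number is at most 1. The flush therefore lowers $\Psi$ by at least
$$
\frac{\beta}{2p}\operatorname{tr}(\Sigma A_j)\ge\frac{\beta\theta_j}{2p}.
$$

Each restart counted by $n_1$ lowers $\Psi$ by at least $\ell^2-\varepsilon$. All other resets and roundings increase it negligibly. As $\Psi$ is positive and initially negligible,
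$$
\gamma\sum_t\langle\hat g_t,x_t-z_t\rangle\le2\gamma^2\sum_t\hat g_t^\top\Sigma_t\hat g_t-\frac\beta{2p}\sum_j\theta_jF_j-\ell^2n_1+\varepsilon.
$$
Take expectations and apply Lemma 4-2). Because $128\gamma^2p^3\ell^8=\beta/(2p)$, the terms containing $\mathbf EF_j$ cancel. Since $\sum_{j\ge1}\theta_j\le p\ell^2$, we obtain
$$
\gamma\,\mathbf E\sum_t\langle\hat g_t,x_t-z_t\rangle\le1-\ell^2\mathbf En_1+\varepsilon.\tag{8}
$$

**Step 2.** Bound on $\mathcal R$.

Lemma 3-2) gives $\mathbf E\Delta\le2P+\beta\lambda\mathcal R/(6\sqrt\ell)+\varepsilon$. Add (8) to the expectation of Lemma 5, so that the terms containing $n_1$ cancel. By Lemma 4-1),
$$
\frac{\mathcal R}{144p^2\ell^8}\le1+\ell^2(1+4P)+\frac{\mathcal R}{3p^2\ell^{17/2}}+\varepsilon.
$$
The quantity $\mathcal R$ is finite by Lemma 2. For large $C_0$, its coefficient on the right is at most half its coefficient on the left. Rearranging completes the proof. $\Box$

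**Theorem 2.** Suppose Assumptions 1 and 2 hold. Without knowing $\omega_T$, the algorithm of Section III-B guarantees, for every agent $i$,
$$
\mathbf E[\mathbf R_i(T)]\le C\,N\hat D\,d\,p^2\ln^{10}(2pT)\,(\rho+\omega_T),
$$
where $C$ is an absolute constant. Per block, the root's work is dominated by one projection onto $\Omega$, together with $O(\ell^2)$ products and $O(1)$ eigendecompositions of matrices of order at most $p+1$. Each agent stores $O(p\ln(2NpT\rho/\rho_0))$ bits, and the root stores $O(p^2\ell^2)$ further bits.

*Proof:* Let $\rho=\hat D=1$, and complete the last block with zero functions and a constant minimizer. For one block, put
$$
F=f^{t'}/N,\qquad g=\tfrac12(\nabla F(\hat x)+\nu),\qquad u=x_{t'}^\star.
$$
The gradient exists almost surely. Given the past, $g$ and $u$ are independent of the learner's fresh random choices. We verify the remaining rules of the probe game.

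The projection satisfies $\langle\nu,\bar x-u\rangle\ge0$. Also $\langle\nabla F(\hat x)+\nu,x-\bar x\rangle\ge0$, because $\|\nabla F\|\le1$. By convexity,
$$
2\langle g,x-u\rangle\ge\langle\nabla F(\hat x),\bar x-u\rangle\ge F(\hat x)-F(u)-2\mu\ge-2\mu.\tag{9}
$$

Convexity also places $Q$ between $\langle\nabla F(\hat x),e\rangle$ and $\langle\nabla F(\hat x+\mu'e),e\rangle$. The point $\hat x$ is uniform on a ball of radius $\mu\rho_0/2$. Shifting it by $\mu'e$ changes its law by at most $p16^{-\ell}$ in total variation. Hence, for each probe,
$$
\mathbf E|Q-\langle\nabla F(\hat x),e\rangle|\le2p16^{-\ell}.
$$
Since $\|\zeta\|\le4^\ell\sqrt{p\ell}$, the number $\tilde s$ in (4) has the required accuracy. It retains that accuracy under a further error of $O(16^{-\ell})$ in $Q$.

The targets of each copy form a subsequence of the minimizers, so we may take $P=\omega_T$. As $t'$ is uniform, the expected regret of a block is $2dN\,\mathbf E[F(\hat x)-F(u)]$. Apply (9) and Theorem 1 to both copies, and add $O(Nd)$ for the first two blocks. This proves the regret bound.

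For the memory bound, round the two evaluation points to accuracy $\mu'16^{-\ell}$, and the local difference quotients to accuracy $16^{-\ell}$. The points remain in $\Omega$, and the effects on $Q$ and on the regret are within the tolerances above.

Once its random choices are made, a step of the learner has at most three outcomes, determined by comparing $Q$ with two numbers. While it waits for $Q$, the root stores these two numbers, clipped to $[-2,2]$ and rounded, and the three rounded successor states. Each state has $O(p^2\ell)$ entries of $O(\ell)$ bits. The operation count follows because a step has at most $\ell$ flushes. $\Box$

**Remark 1.** Linear growth in $\omega_T$ is unavoidable, even with full information. On the unit ball, take $f_i^t(x)=\|x-u_t\|$, where $u_t$ is drawn independently from two antipodal points. Each time-step costs at least $N$ in expectation and adds at most 2 to the path length.

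## V. Necessity of Nearly Quadratic Memory

Let $d_i$ be the largest integer such that at least $N/2$ agents have directed distance at least $d_i$ to agent $i$. Thus $d_i\ge1$ when $N\ge2$.

We use the following fact [19]. For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ Gaussian matrix lie within $\sqrt{n_2}+s$ of $\sqrt{n_1}$, with probability at least $1-2e^{-s^2/2}$.

**Theorem 3.** Fix $a\ge1$ and $\eta\in(0,1)$. There are constants $c,p_0>0$, depending only on $a$ and $\eta$, with the following property. Let Assumption 2 hold, and let $\Omega=\mathbb B$, $p\ge p_0$, $T\le p^a$ and $\omega\ge0$. For every randomized algorithm using $M\le p^{2-\eta}$ bits and every agent $i$, there is a fixed sequence of convex 1-Lipschitz local functions such that the shortest selection of minimizers has $\omega_T\le\omega$ and
$$
\mathbf E[\mathbf R_i(T)]\ge cN\min\Big\{T,\sqrt{(d_i+p/N)\,T(1+\omega)}\Big\}.
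$$

*Proof:* Implied constants depend only on $a$ and $\eta$. "With high probability" means with probability $1-o(1)$ as $p\to\infty$, uniformly in the other parameters.

Divide time into at most $E=\min\{T,1+\lfloor\omega/2\rfloor\}$ epochs of length at most $T_0=\lceil T/E\rceil$. Set
$$
K=1+\lceil2a/\eta\rceil,\qquad n=\lfloor p/(4K)\rfloor,\qquad n'=\lceil n/2\rceil,\qquad m_1=\lfloor n/4\rfloor,
$$
$$
\tau=d_i+\lfloor m_1/(40N)\rfloor,\qquad q=\lceil(T_0/\tau)^{1/(K-1)}\rceil,\qquad m=\lfloor n/(4q)\rfloor.
$$
Then $\tau\ge1$, $\tau\asymp d_i+p/N$, $q\le2p^{\eta/2}$ and $m\asymp p/q$.

Independently in each epoch, draw a uniform unit vector $u$ and Gaussian $n\times p$ matrices $G_1,\dots,G_K$. Each level $k$ also has a Gaussian *sketch* $S_k$, which is redrawn independently at the start of each of its periods.

- At level 1, the sketch is $m_1\times n$ and the period is $\tau$.
- At level $k\ge2$, the sketch is $m\times n$ and the period is $\tau q^{k-2}$.

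The level-$(k-1)$ sketches used during one level-$k$ period have at most $n/4$ rows in total. The same holds for the level-$K$ sketches used during an epoch.

Every agent at distance at least $d_i$ to $i$ receives
$$
F^t(x)=\frac1{9Kp}\sum_{k=1}^K\|S_kG_k(x-u)\|,
$$
with the current sketches. All other agents receive zero. The point $u$ is a minimizer throughout its epoch, so $\omega_T\le2(E-1)\le\omega$.

With high probability, all matrices in the construction have norm at most $3\sqrt p$. Call this event $\mathcal E$. On $\mathcal E$, the functions are 1-Lipschitz.

Fix a time $t$, and put $v=x_t^i-u$. We prove three estimates, each of which holds with high probability.

**Step 1.** At the first level, $\|S_1G_1v\|\ge\frac12\sqrt{m_1}\,\|G_1v\|$.

Condition on all randomness except the current $S_1$. Information travels one edge per time-step. Hence $x_t^i$ depends on $S_1$ through at most $2N(\tau-d_i)\le m_1/20$ evaluations. An evaluation at $x$ is determined by the product of $S_1$ with $G_1(x-u)$.

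Append $G_1v$ to these adaptively chosen vectors, and orthonormalize them in order. Each new direction is determined by the earlier products, so the images of these directions under $S_1$ are independent Gaussian vectors. The singular value bound gives the estimate.

**Step 2.** For $2\le k\le K$,
$$
\sqrt m\,\|G_kv\|\lesssim\|S_kG_kv\|+\sqrt p\,\|G_{k-1}v\|.\tag{10}
$$

Consider the current level-$k$ period. Using only the level-$(k-1)$ sketches of this period, choose an $n'\times n$ matrix $O$ whose rows are orthonormal and orthogonal to all their rows. Put $W=OG_{k-1}$.

Condition on $(I-O^\top O)G_{k-1}$ and on all other randomness except $W$ and the current $S_k$. Then $W$ is still Gaussian, and the functions of this period do not depend on it. The network's memory state $\mathsf s$ at the start of the period depends on $W$ but not on $S_k$. Consequently $v=V(\mathsf s,S_k)$ for a map $V$ that does not depend on $W$.

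Draw $J=\lfloor m/20\rfloor$ independent copies $S^1,\dots,S^J$ of $S_k$. Put
$$
v^j=V(\mathsf s,S^j),\qquad \mathcal U_j=\operatorname{span}(v^1,\dots,v^{j-1}).
$$
Call $j$ *bad* if $\|Wv^j\|<\frac12\sqrt{n'}\operatorname{dist}(v^j,\mathcal U_j)$.

First replace $\mathsf s$ by a fixed string, and condition on the copies. Given $Wv^1,\dots,Wv^{j-1}$, the vector $Wv^j$ is a fixed vector plus $\operatorname{dist}(v^j,\mathcal U_j)$ times a Gaussian vector. Shifting a centered ball cannot increase its Gaussian measure. Hence the conditional probability that $j$ is bad is at most $e^{-c_1n}$, for an absolute constant $c_1>0$.

Now take a union bound over strings and sets of indices. For the actual state, at least $b$ indices are bad with probability at most $2^{M+J}e^{-c_1nb}$. This is $o(1)$ for some $b=O(p^{1-\eta})$, whereas $J\gtrsim p^{1-\eta/2}$. After removing the conditioning, some fixed index $j$ is therefore bad with probability $o(1)$.

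For this index, with high probability $v^j=v'+v''$, where
$$
v'\in\mathcal U_j,\qquad\|v''\|\lesssim\|G_{k-1}v^j\|/\sqrt p .
$$
The space $G_k\mathcal U_j$ has dimension at most $m/20$ and is independent of $S^j$. Hence, with high probability,
$$
\tfrac12\sqrt m\,\|G_kv'\|\le\|S^jG_kv'\|\le\|S^jG_kv^j\|+9p\|v''\|.
$$
Also $\sqrt m\,\|G_kv''\|\le3p\|v''\|$. This proves (10) for the run that uses $S^j$, which has the same law as the actual run.

**Step 3.** At the last level, $\|G_Kv\|\gtrsim\sqrt p$.

The functions do not depend on the component of $u$ in the common kernel of $G_1,\dots,G_K$. This kernel has dimension at least $3p/4$. The component has norm at least $1/2$ with high probability, and its direction is conditionally uniform. Hence $\|v\|\ge1/4$ with high probability.

Choose $O$ as in Step 2, now orthogonal to all level-$K$ sketches of the epoch. Then $OG_K$ is Gaussian and independent of $v$. With high probability, $\|G_Kv\|\ge\|OG_Kv\|\ge\frac12\sqrt{n'}\|v\|$.

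**Step 4.** Bound on the regret.

Put $\chi_k=\|G_kv\|/\sqrt p$. The three estimates give
$$
\chi_1\lesssim F^t(x_t^i),\qquad\chi_k\lesssim\sqrt q\,\big(F^t(x_t^i)+\chi_{k-1}\big),\qquad\chi_K\gtrsim1.
$$
Since $K$ is a constant, with high probability $\mathcal E$ holds and
$$
F^t(x_t^i)\gtrsim q^{-(K-1)/2}\gtrsim\min\{1,\sqrt{\tau/T_0}\}.
$$
The regret at time $t$ is at least $(N/2)F^t(x_t^i)\ge0$. Summing over $t$ gives
$$
\mathbf E[\mathbf R_i(T)\mathbf 1_{\mathcal E}]\gtrsim NT\min\{1,\sqrt{\tau/T_0}\}.
$$
Either $T_0=1$ or $T_0\lesssim T/(1+\omega)$. Some fixed instance in $\mathcal E$ therefore satisfies the claimed bound. $\Box$

**Corollary 1.** Fix a strongly connected network, and consider Assumption 1 with $\Omega=\mathbb B$ and $\hat D=1$. A guarantee of the form
$$
\mathbf E[\mathbf R_i(T)]\le\mathrm{poly}(p,\log T)\,(1+\omega_T)\quad\text{for all }p,T,
$$
with $\omega_T$ measured along the shortest selection of minimizers, is attainable with $O(p^2\log^2(2pT))$ bits. For every fixed $\eta\in(0,1)$, it is unattainable with $p^{2-\eta}\,\mathrm{polylog}(T)$ bits.

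*Proof:* The first statement is Theorem 2. For the second, apply Theorem 3 with $\eta/2$, $\omega=0$ and $T=p^a$. The regret is $\Omega(p^{a/2})$. For a sufficiently large integer $a$, this exceeds the proposed guarantee as $p\to\infty$. $\Box$

## VI. Conclusions

For convex Lipschitz objectives fixed in advance, two exact function values per time-step suffice for dynamic regret linear in the minimizer path length, up to logarithms of the horizon. This is achieved in polynomial time and nearly quadratic memory on every known strongly connected digraph. With $p^{2-\eta}$ bits, large $p$ and polynomial horizons, the square-root rate remains necessary.

The constants and logarithmic powers have not been optimized, and we do not claim that the factor $dp^2$ in Theorem 2 is optimal. We also do not know whether Theorem 3 extends to functions with unique minimizers.
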